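# How Much More Energy Does Memoryless Distributed Formation Control Need to Meet a Deadline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-integrator agents on a connected undirected graph must reach a formation exactly at a given time. Each agent applies a memoryless linear feedback of its neighbors' relative states. The gains may depend on the edge and on time, are designed offline from the graph, and are not limited in size. Measurements are noise-free. The control energy of such a law is compared with the least energy of any centralized input, in the worst case over initial states. The infimum of this ratio is shown to be below $3.02$ on every graph, and at most $2$ on every graph with a perfect matching. The constant $2$ is sharp: it is the limit of the infimum on long paths, rings and grids with an even number of agents. For individual energy budgets, a pairwise test that does not involve the graph is necessary for any input. If only control energy is counted, it is also sufficient for a distributed law whose budgets are $30$ times larger. Resistance caused by velocity mismatch adds an explicit local term to each budget. A ring network serves as an example.

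## 1. Introduction

The subject of this paper is the energy that a team loses by using only neighbor feedback when it must reach a formation by a deadline. Jia, Chen, Xiang, Lan and Feng [1] posed the formation problem with hard constraints on the termination time and on every agent's battery. They stated sufficient feasibility conditions for one constant-gain law, in terms of the total initial error and the Laplacian spectrum. This leaves open whether the dependence on the network belongs to the task or to that law.

Existing work suggests that sparse networks are expensive. Unconstrained optimal consensus laws use a complete graph [2], [3], and the network approximation approach [4] recovers a distributed optimum by modifying the cost. For asymptotic consensus with a Riccati-based gain, Zhang and Hu [5] bound the energy with the factor $\kappa^2/(2\kappa-1)$, where $\kappa$ is the Laplacian eigenratio. Limitations of time-invariant local feedback on large lattices under disturbances are established in [6], [7].

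On the other hand, decentralized controllers can signal to each other through the plant [8], [9], and time-varying gains can remove fixed modes [10]. The closest result is that of Miller and Davison [11], whose decentralized periodic controllers come arbitrarily close to centralized LQR performance. Those controllers contain samplers, holds and dynamic compensators, so they have memory. For memoryless rules, the maps and configurations reachable through time-varying edge weights are studied in [12], [13]. These controllability results do not bound the energy uniformly in the network.

Here a memoryless law is measured by its worst-case cost ratio to the centralized optimum, a type of criterion used for limited model information in [14]. Three results are obtained for linear memoryless laws with unrestricted time-varying edge gains and exact measurements.

1. The infimal ratio of control energies is below $3.02$ on every connected graph, and at most $2$ if the graph has a perfect matching (Theorem 1).
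2. Feasibility under individual control-energy budgets is decided, up to a factor $30$ in the budgets, by a test that ignores the graph. The resistance term of [1] adds a local correction (Theorem 2).
3. On long paths, rings and grids, no such law has a ratio asymptotically below $2$ (Theorem 3).

The construction uses the signalling idea of [8], [9], [11] and a small-gain version of the commutator argument of [12], [13]. What is new is the cost of signalling without memory. An agent can cheaply amplify a faint signal only in a relative coordinate that has been cleared of the unknown initial state. At the ratio $2$, clearing such a coordinate uses half of the controllability Gramian in its strongest direction. The long-range error must then be removed with the other half.

Section 2 formulates the problem. Section 3 constructs the control laws, and Section 4 proves the lower bounds. Section 5 gives an example, and Section 6 concludes.

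## 2. Preliminaries and problem statement

### 2.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^2}$ denote the Euclidean or operator norm, the Frobenius norm, and the $L^2$ norm in time. The vector of ones is $\mathbf 1$. For a stacked vector $y=(y_1,\dots,y_N)$, the vector $\Pi y$ has blocks $y_i-\frac1N\sum_j y_j$.

### 2.2 Graph theory

The graph $\mathcal G$ has $N\ge2$ nodes, adjacency entries $a_{ij}\in\{0,1\}$, and Laplacian $\mathcal L$ with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The following is assumed throughout.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

A *star partition* is a spanning subgraph whose components are stars, each with one center and at least one leaf. One always exists. Indeed, in an inclusion-minimal set of edges covering all nodes, every edge has an endpoint of degree one, so the components are stars. A perfect matching is a star partition into pairs.

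### 2.3 Problem statement

As in [1], agent $i$ obeys $\dot p_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$. By the deadline $T$ it consumes
$$
J_E^i=J_u^i+\frac\beta2\sum_j a_{ij}\int_0^T\|v_i-v_j\|^2dt,\qquad J_u^i=\int_0^T\|u_i\|^2dt,
$$
where $\beta\ge0$ is the resistance coefficient. The *control energy* of the team is $J_u=\sum_iJ_u^i$.

Let $x_i=(p_i-p_i^d,v_i)$, where the constants $p_i^d$ describe the desired shape. The formation is *reached* if $x_1(T)=\dots=x_N(T)$. For a given initial state, let $J^*$ be the least value of $J_u$ over all inputs that reach the formation.

A *distributed law* has the form
$$
u_i(t)=\sum_j a_{ij}K_{ij}(t)\,[x_j(t)-x_i(t)].\tag{1}
$$
The gains $K_{ij}(t)\in\mathbb R^{n\times2n}$ are piecewise continuous, bounded on compact subsets of $[0,T)$, and independent of the initial state. No symmetry or sign condition is imposed.

The law is *admissible* if it reaches the formation with $J_u<\infty$ from every initial state. It then meets any error tolerance $\varepsilon>0$, in the sense of [1], at some time $t_f<T$, up to which its gains are bounded.

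**Problem 1.** Determine
$$
\rho(\mathcal G)=\inf\{c:\ \text{some admissible law has } J_u\le cJ^*\text{ for all initial states}\},
$$
and determine for which budgets $E_i^0$ an admissible law achieves $J_E^i<E_i^0$ for all $i$.

All bounds on $\rho(\mathcal G)$ below hold for every $n$ and $T$.

### 2.4 Normalized coordinates

Set
$$
y_i=\begin{bmatrix}T^{-1/2}\,v_i\\ \sqrt{12}\,T^{-3/2}\big(p_i-p_i^d+(\tfrac T2-t)v_i\big)\end{bmatrix},\qquad
g(t)=\frac1{\sqrt T}\begin{bmatrix}1\\ \sqrt3\,(1-2t/T)\end{bmatrix}.
$$
Then $\dot y_i=(g\otimes I_n)u_i$. This change of variables is invertible and common to all agents, so (1) keeps its form. From now on, $K_{ij}$ denotes the gain acting on $y_j-y_i$.

The Gramian $W(s,t)=\int_s^tgg^\top$ is positive definite for $s<t$, and $W(0,T)=I_2$. By the Cauchy–Schwarz inequality,
$$
\|y_i(t)-y_i(s)\|^2\le\lambda_{\max}(W(s,t))\int_s^t\|u_i\|^2.\tag{2}
$$
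Moving $y_i$ by $z$ during $[0,T]$ therefore costs at least $\|z\|^2$, and $u_i=(g^\top\otimes I_n)z$ attains this cost. Hence
$$
J^*=\|\Pi y(0)\|^2.\tag{3}
$$

The function $\lambda_{\max}(W(0,t))$ increases continuously from $0$ to $1$. For $\theta\in(0,1)$, there are thus a time $\tau\in(0,T)$, an orthonormal basis $h,h_\perp$ of $\mathbb R^2$, and a number $\theta'\le\theta$ such that
$$
W(0,\tau)=\theta hh^\top+\theta'h_\perp h_\perp^\top,\qquad
W(\tau,T)=(1-\theta)hh^\top+(1-\theta')h_\perp h_\perp^\top.\tag{4}
$$
Direct integration shows that $W(0,xT)$ has trace $4x-6x^2+4x^3$ and determinant $x^4$. At $x=1/4$, its characteristic polynomial takes the value $\frac1{256}-\frac1{72}<0$ at $2/3$. Consequently,
$$
\theta=\tfrac23\quad\Longrightarrow\quad\tau<T/4\ \text{ and }\ \theta'<\tfrac3{512}<0.006.\tag{5}
$$

## 3. Distributed formation control with network-independent energy

### 3.1 Energy of the team

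**Theorem 1.** Under Assumption 1, the following statements hold.

1. $\rho(\mathcal G)<3.02$.
2. If $\mathcal G$ has a perfect matching, then $\rho(\mathcal G)\le2$.
3. For every $c>1$, some admissible law has $J_u\le cJ^*$ for all initial states with $v_1(0)=\dots=v_N(0)$.

A law for $n=1$ can be applied to each spatial coordinate, and both $J_u$ and $J^*$ add over the coordinates. Therefore $n=1$ in this subsection.

The proof needs two lemmas. The first shows that a small transformation of the state, even a nonlocal one, needs only small local gains. Let $\mathcal M$ be the affine space of $2N\times2N$ matrices that fix $\mathbf 1\otimes z$ for every $z\in\mathbb R^2$.

**Lemma 1.** Fix $0\le s<t<T$ and $\eta>0$. Every $M\in\mathcal M$ sufficiently close to the identity is the transition matrix $y(s)\mapsto y(t)$ of a distributed law whose gains have norm at most $\eta$.

**Proof.** For $i\ne j$ and $Z\in\mathbb R^{2\times2}$, let $R_{ij}(Z)\in\mathcal M$ replace $y_i$ by $y_i+Z(y_j-y_i)$ and leave the other blocks unchanged. Call $(i,j)$ *good* if, on every interval, $R_{ij}(Z)$ can be realized for all small $Z$ by gains that tend uniformly to zero as $Z\to0$.

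Edges are good. Write $W=W(s,t)$, and let the only nonzero gain be
$$
K_{ij}(r)=g(r)^\top W^{-1}Z\,[I-W(s,r)W^{-1}Z]^{-1},\qquad s\le r\le t.\tag{6}
$$
Then $d=y_j-y_i$ satisfies $d(r)=[I-W(s,r)W^{-1}Z]d(s)$, and the input is $u_i=g^\top W^{-1}Zd(s)$. The transition matrix is $R_{ij}(Z)$.

Suppose that $(i,j)$ and $(j,k)$ are good and $i\neq k$. For small $Z\ne0$, put
$$
\sigma=\|Z\|^{1/2},\qquad Z_2=-\frac{1-\sigma}{\sigma}Z,\qquad Z_1=\frac1\sigma(I-Z_2)^{-1}Z.
$$
On four consecutive subintervals, apply
$$
R_{jk}(\sigma I),\quad R_{ij}(Z_1),\quad R_{jk}\big(-\tfrac{\sigma}{1-\sigma}I\big),\quad R_{ij}(Z_2).
$$
All four parameters are $O(\sigma)$. Let $a=y_j-y_i$ and $b=y_k-y_i$ initially. The first three maps restore $y_j$ and add $D=Z_1[(1-\sigma)a+\sigma b]$ to $y_i$. After the fourth, the total change of $y_i$ is $D+Z_2(a-D)=Zb$. Thus $(i,k)$ is good. By connectedness, all pairs are good.

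Finally, consider the map $(Z_{ij})_{i\ne j}\mapsto\prod_{i\ne j}R_{ij}(Z_{ij})$, with the factors in a fixed order. Its derivative at zero produces the matrix with off-diagonal blocks $Z_{ij}$ and zero block row sums. This is a bijection onto $\mathcal M-I$. By the inverse function theorem, every $M\in\mathcal M$ near $I$ is such a product, with $Z_{ij}\to0$ as $M\to I$. Realize the factors on consecutive subintervals. ∎

Now fix a star partition, a time $\tau\in[0,T)$, an orthonormal basis $h,h_\perp$, and weights $m_j$ with $\sum_jm_j=1$. Define
$$
\mathcal S=\{y:\ h^\top y_i=h^\top y_j\text{ whenever }i,j\text{ lie in the same star}\}.
$$
The centralized input that steers all agents to their weighted mean during $[\tau,T]$ is
$$
u_i^\circ=-g^\top W(\tau,T)^{-1}\xi_i,\qquad \xi_i=y_i(\tau)-\sum_jm_jy_j(\tau).\tag{7}
$$
It costs agent $i$ the energy $\xi_i^\top W(\tau,T)^{-1}\xi_i$. The next lemma shows that this input can be imitated from $\mathcal S$.

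**Lemma 2.** Let $\eta>0$.

1. Some distributed law on $[\tau,T)$ reaches the formation with finite energy from every $y(\tau)$, and satisfies $\|u-u^\circ\|_{L^2}\le\eta\|\xi\|$ whenever $y(\tau)\in\mathcal S$.
2. Consider a sequence of distributed laws on $[0,\tau]$, each with bounded gains. Suppose that, for every $y(0)$, their inputs converge in $L^2$ to an input $u^{\rm a}$ that steers $y(0)$ into $\mathcal S$. Then some admissible law has, for every $y(0)$, an input within $L^2$ distance $\eta\|\Pi y(0)\|$ of $u^{\rm a}$ followed by $u^\circ$.

**Proof.** 1) The law has four parameters: a time $T'\in(\tau,T)$, a number $\delta\in(0,1)$, a large integer $Q$, and a small amplitude $\zeta>0$.

*Terminal law.* On $[T',T)$, use gains of prescribed-time type [15]:
$$
u=-\frac{10}{\lambda_2}\mathcal L\left[\frac{3(p-p^d)}{(T-t)^2}+\frac v{T-t}\right].
$$
The position error in a mode with eigenvalue $\lambda>0$ is a combination of powers $(T-t)^r$, where
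$$
r^2-(1+\chi)r+3\chi=0,\qquad \chi=10\lambda/\lambda_2\ge10.
$$
Both roots are real, distinct and larger than $3$. The formation is therefore reached from every state. By linearity, $\|u\|_{L^2(T',T)}\le C\|\Pi y(T')\|$, where $C$ does not depend on $\delta$, $Q$ or $\zeta$.

*Reference motion.* On $[\tau,T']$, let $\bar w=(1-\delta)W(\tau,T')^{-1}g$ and
$$
\bar\Psi(t)=I-\int_\tau^tg\bar w^\top=[W(t,T')+\delta W(\tau,t)]\,W(\tau,T')^{-1}.
$$
This matrix is invertible throughout $[\tau,T']$, and $\bar\Psi(T')=\delta I$.

Divide $[\tau,T']$ into $Q$ equal intervals $[t_k,t_{k+1}]$, $0\le k<Q$. Call the first fraction $1/Q$ of each its *writing slot*, and the rest its *driving slot*. Let $w=0$ on writing slots, and let $w=w_k:=\bar w(t_k)$ on the $k$th driving slot. Set $\Psi(t)=I-\int_\tau^tgw^\top$.

As $Q\to\infty$, $w\to\bar w$ in $L^2$ and $\Psi\to\bar\Psi$ uniformly. For large $Q$, the matrices $\Psi(t)$ and $[\,\Psi(t)h_\perp,\ \Psi(t_k)h\,]$ are therefore invertible for all $k$ and all $t\in[t_k,t_{k+1}]$.

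The reference input $\hat u_i=-w^\top\xi_i$ produces the trajectory
$$
\hat y_i(t)=\sum_jm_jy_j(\tau)+\Psi(t)\xi_i.
$$
Define offsets by $o_i^k=\Psi(t_k)h\,(w_k^\top\xi_i)$ for centers, $o_i^k=0$ for leaves, and $o^{-1}=0$. The gains will be chosen so that, for $y(\tau)\in\mathcal S$,
$$
y=\hat y+\zeta o^k\quad\text{and}\quad u=\hat u\qquad\text{on the $k$th driving slot.}\tag{8}
$$

*Writing slots.* Assume inductively that $y(t_k)=\hat y(t_k)+\zeta o^{k-1}$. On the $k$th writing slot, $\hat y$ is constant and
$$
\xi_i=\Psi(t_k)^{-1}\Big(\hat y_i-\sum_jm_j\hat y_j\Big).
$$
Hence $o^k=X\hat y$ and $o^{k-1}=X'\hat y$, for fixed matrices $X,X'$ that annihilate every $\mathbf 1\otimes z$. The matrix
$$
M=(I+\zeta X)(I+\zeta X')^{-1}\in\mathcal M
$$
maps $\hat y+\zeta o^{k-1}$ to $\hat y+\zeta o^k$. By Lemma 1, it is realized on this slot by gains that tend to zero with $\zeta$.

*Driving slots.* Let $j$ be a leaf with center $i$. Since $y(\tau)\in\mathcal S$, one has $\xi_j-\xi_i=b_jh_\perp$ for a scalar $b_j$. Along the trajectory in (8),
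$$
y_j-y_i=H(t)\begin{bmatrix}b_j\\ w_k^\top\xi_i\end{bmatrix},\qquad
H(t)=[\,\Psi(t)h_\perp,\ -\zeta\Psi(t_k)h\,],
$$
and $H(t)$ is invertible. Let each leaf $j$ and each center $i$ apply
$$
u_j=-[\,w_k^\top h_\perp,\ 1\,]\,H(t)^{-1}(y_j-y_i),\qquad
u_i=-[\,0,\ 1\,]\,H(t)^{-1}(y_{j_0}-y_i),
$$
where $j_0$ is a fixed leaf of $i$. This is a distributed law with bounded gains. Along $\hat y+\zeta o^k$ it returns exactly $\hat u$, so that trajectory solves the closed-loop equation. Uniqueness gives (8) and completes the induction.

*Limits.* The limits are taken in the following order.

- As $\zeta\to0$, the input on $[\tau,T']$ tends to $\hat u$ in $L^2$, and $y(T')\to\hat y(T')$.
- As $Q\to\infty$, $\hat u_i\to-\bar w^\top\xi_i$ and $\Pi\hat y(T')\to\delta\Pi\xi$.
- As $\delta\to0$, the terminal input vanishes in $L^2$, and $\bar w\to W(\tau,T')^{-1}g$.
- As $T'\to T$, the resulting input tends to $u^\circ$ in $L^2(\tau,T)$.

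All these inputs depend linearly on $\xi$, which lies in a finite-dimensional space. The convergence is therefore uniform for $\|\xi\|\le1$.

2) Follow the laws of the sequence by a fixed law from part 1). Each concatenation is admissible. The fixed law maps $y(\tau)$ linearly, hence continuously, to an $L^2$ input, so one may pass to the limit along the sequence. Then let the error in part 1) tend to zero. All inputs are linear in $\Pi y(0)$, which gives the uniform estimate. ∎

**Proof of Theorem 1.** Take $m_j=1/N$. For statement 3), apply part 1) of Lemma 2 with $\tau=0$ and $h=(1,0)^\top$. Equal initial velocities give $y(0)\in\mathcal S$, and $u^\circ$ costs $J^*$ by (3).

For statements 1) and 2), choose $\tau$ and $h$ by (4), and let $\phi(t)=\int_0^t(h^\top g)^2$. Thus $\phi(\tau)=\theta$.

Consider one star, with Laplacian $\mathcal L_\star$ and set $\Lambda$ of distinct nonzero eigenvalues. For a pair, $\Lambda=\{2\}$. For $l\ge2$ leaves, $\Lambda=\{1,l+1\}$. Define a smooth increasing function $s:[0,\theta)\to[0,\infty)$ by
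$$
\sum_{\lambda\in\Lambda}q_\lambda(\phi)=|\Lambda|\Big(1-\frac\phi\theta\Big),\qquad q_\lambda(\phi)=e^{-\lambda s(\phi)}.
$$
Each $q_\lambda$ decreases from $1$ to $0$, and $|q_\lambda'|\le|\Lambda|/\theta$. Hence
$$
\int_0^\theta(q_\lambda')^2d\phi\le|\Lambda|/\theta.\tag{9}
$$
On $[0,\tau)$, let the agents of this star apply
$$
u=-s'(\phi(t))\,(h^\top g(t))\,(\mathcal L_\star\otimes h^\top)\,y.\tag{10}
$$

Let $f$ be a unit eigenvector of $\mathcal L_\star$ for $\lambda\in\Lambda$, and write $\sum_if_iy_i(0)=ah+bh_\perp$. The $h$-component of this mode is $aq_\lambda(\phi(t))$, and its input is $aq_\lambda'(\phi(t))h^\top g(t)$. By (9), its energy on $[0,\tau]$ is at most $|\Lambda|a^2/\theta$.

At time $\tau$ the mode equals $(b+\mu a)h_\perp$, where
$$
\mu=\int_0^\tau(h_\perp^\top g)(h^\top g)\,q_\lambda'\,dt
=\int_0^\tau(h_\perp^\top g)(h^\top g)\Big(q_\lambda'+\frac1\theta\Big)dt.
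$$
The second equality uses $h_\perp^\top W(0,\tau)h=0$. The Cauchy–Schwarz inequality and (9) give
$$
\mu^2\le\theta'\int_0^\theta\Big(q_\lambda'+\frac1\theta\Big)^2d\phi\le\frac{(|\Lambda|-1)\,\theta'}\theta.
$$

Apply (10) on all stars at once. Then $y(\tau)\in\mathcal S$. Switching the gains off on $[\tau-\nu,\tau]$ and letting $\nu\downarrow0$ gives the sequence required in part 2) of Lemma 2. It thus suffices to bound the energy of (10) followed by (7).

Take an orthonormal basis of $\mathbf 1^\perp$ consisting of the star eigenvectors above and of vectors that are constant on each star. The energy is a sum over these modes, and $J^*$ is the sum of their values $a^2+b^2$.

A mode that is constant on each star is not moved by (10). By (4), it costs at most $(a^2+b^2)/(1-\theta)$. Any other mode costs at most
$$
\frac{|\Lambda|}\theta a^2+\frac{(b+\mu a)^2}{1-\theta'}.\tag{11}
$$

For a perfect matching, $|\Lambda|=1$ and $\mu=0$. With $\theta=1/2$, both bounds are at most $2(a^2+b^2)$, which proves statement 2).

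In general, take $\theta=2/3$. The first bound is $3(a^2+b^2)$. By (5), $\mu^2<0.009$, so (11) is at most
$$
3a^2+\frac{2b^2+0.018a^2}{0.994}\le3.019\,(a^2+b^2).
$$
This proves statement 1). ∎

Resistance is controlled by Wirtinger's inequality, which states that
$$
\|\psi\|_{L^2(0,T)}\le\frac{2T}\pi\|\dot\psi\|_{L^2(0,T)}\quad\text{if }\psi(T)=0.\tag{12}
$$
Applied to each $v_i-v_j$, it gives $\sum_iJ_E^i\le(1+4\beta T^2\lambda_N/\pi^2)J_u$ for every admissible law. For fixed $\beta$, $T$ and maximum degree, the total energy can thus also be kept within a constant factor of its centralized minimum, however small $\lambda_2$ is.

### 3.2 Individual energy budgets

Let $\Delta_{ij}=\|y_i(0)-y_j(0)\|$. In terms of the initial positions and velocities,
$$
\Delta_{ij}^2=\frac1T\|v_i-v_j\|^2+\frac{12}{T^3}\Big\|(p_i-p_j)-(p_i^d-p_j^d)+\frac T2(v_i-v_j)\Big\|^2.
$$

**Theorem 2.** Let Assumption 1 hold, let $r_1,\dots,r_N>0$, and consider the condition
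$$
\Delta_{ij}\le r_i+r_j\quad\text{for all pairs } i,j,\text{ adjacent or not}.\tag{13}
$$

1. If any input, centralized or not, reaches the formation with $J_u^i\le r_i^2$ for all $i$, then (13) holds.
2. There is an admissible law, depending only on $\mathcal G$, $T$ and $r_1,\dots,r_N$, such that for every initial state satisfying (13) and every $i$,
$$
J_u^i<30r_i^2,\qquad J_E^i<30r_i^2+\frac{60\beta T^2}{\pi^2}\sum_ja_{ij}(r_i+r_j)^2.\tag{14}
$$

**Proof.** 1) By (2), each $y_i(0)$ lies within distance $r_i$ of the common final value.

2) First let $n=1$. Fix a star partition and take $\theta=2/3$ in (4). Split $[0,\tau]$ into two intervals, on each of which $\int(h^\top g)^2=1/3$.

Let $\ell_0$ be an agent with the smallest $r_i$ in the team. In each star, select an agent with the smallest $r_i$, choosing $\ell_0$ in its own star. Write $\ell(i)$ for the agent selected in the star of $i$.

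On the first interval, each center moves its $h$-component to that of the selected agent. On the second, each leaf moves its $h$-component to that of its center. Specifically, agent $i$ uses
$$
u_i=3a_i\,h^\top g,\qquad a_i=h^\top\big(y_{\ell(i)}(0)-y_i(0)\big),
$$
on its own interval, and zero input on the other.

These inputs are limits of distributed laws with bounded gains. To see this, use (6) with $Z=3(1-\nu)Whh^\top$, where $W$ is the Gramian of the interval, and let $\nu\downarrow0$. The matrix in square brackets in (6) has determinant at least $\nu$. A center that is itself selected uses zero gain.

Agent $i$ spends $3a_i^2$ and is displaced by $a_i(h+\mu_ih_\perp)$, where
$$
|\mu_i|=3|h_\perp^\top Wh|\le\sqrt{3\theta'}<0.135.
$$
Moreover, $y(\tau)\in\mathcal S$ and $y_{\ell_0}(\tau)=y_{\ell_0}(0)$.

Use (7) with all weight on $\ell_0$. Then $\xi_i=a_i'h+(b_i+\mu_ia_i)h_\perp$, where
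$$
a_i'=h^\top\big(y_{\ell(i)}(0)-y_{\ell_0}(0)\big),\qquad b_i=h_\perp^\top\big(y_i(0)-y_{\ell_0}(0)\big).
$$

For general $n$, apply this construction coordinatewise, so that $a_i,a_i',b_i\in\mathbb R^n$. Since $r_{\ell_0}\le r_{\ell(i)}\le r_i$, condition (13) bounds each of their norms by $2r_i$. The control energy of agent $i$ is therefore
$$
3\|a_i\|^2+3\|a_i'\|^2+\frac{\|b_i+\mu_ia_i\|^2}{1-\theta'}
\le4r_i^2\Big(6+\frac{1.135^2}{0.994}\Big)<29.2\,r_i^2.
$$
Under (13), $\|\Pi y(0)\|\le2\sqrt N\max_ir_i$. Part 2) of Lemma 2, with $\eta$ small enough, gives an admissible law with $J_u^i<30r_i^2$.

Finally, (12) yields $\int_0^T\|v_i-v_j\|^2\le\frac{4T^2}{\pi^2}\cdot30(r_i+r_j)^2$, which proves the second bound in (14). ∎

For $\beta=0$, Theorem 2 says that one distributed law with budgets $30E_i^0$ succeeds from every initial state from which any controller succeeds with budgets $E_i^0$. The budgets may be arbitrarily unequal.

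For $\beta\ge0$ and a common budget $E^0$, let $\Delta=\max_{i,j}\Delta_{ij}>0$, and let $d_{\max}$ be the maximum degree. Then
$$
E^0\ge\frac{\Delta^2}4\ \text{ is necessary},\qquad
E^0\ge30\Big(1+\frac{8\beta T^2d_{\max}}{\pi^2}\Big)\frac{\Delta^2}4\ \text{ is sufficient}.\tag{15}
$$

## 4. Lower bounds on the energy

### 4.1 Sharpness of the factor two

The next result applies to all laws (1), including those that couple the spatial coordinates.

**Theorem 3.** Let Assumption 1 hold. Let $F$ be a finite nonempty set of unit vectors in $\mathbb R^N$ orthogonal to $\mathbf 1$, and define $\gamma\ge0$ by
$$
\gamma^2=N\max_i\frac1{|F|}\sum_{f\in F}\sum_ja_{ij}(f_i-f_j)^2.
$$
Then $\rho(\mathcal G)\ge2-7\gamma^{1/3}$.

**Proof.** Consider an admissible law with $J_u\le cJ^*$ for all initial states, where $c<2$. Put $q=\sqrt{c/2}<1$, and take $\theta=1/2$ in (4).

Write the closed loop as $\dot y=BKy$, where $B=I_N\otimes g\otimes I_n$ and $u=Ky$. Let $Y(t)$ be its transition matrix from time $0$, and let $U=KY$. By (3), $\int_0^T\|Uz\|^2\le c\|z\|^2$ for all $z$.

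*The gains are limited until time $\tau$.* For $t\le\tau$, inequality (2) gives $\|Y(t)-I\|\le q$. Thus $\|Y(t)\|\le2$ and $\|Y(t)^{-1}\|\le(1-q)^{-1}$. Summing the energy bound over an orthonormal basis gives $\int_0^T\|U\|_F^2\le2nNc$. Since $K=UY^{-1}$,
$$
\int_0^\tau\|K\|_F^2\,dt\le\frac{4nN}{(1-q)^2}.\tag{16}
$$

*Some slowly varying state hardly moves until time $\tau$.* Let $z=f\otimes h\otimes e$, where $f\in F$ and $e$ is a coordinate vector of $\mathbb R^n$. By (1) and the Cauchy–Schwarz inequality,
$$
\|Kz\|^2\le\sum_i\Big[\sum_ja_{ij}\|K_{ij}(h\otimes e)\|^2\Big]\Big[\sum_ja_{ij}(f_i-f_j)^2\Big].
$$
The average of the right-hand side over $f$ and $e$ is at most $\gamma^2\|K\|_F^2/(nN)$. By (16), some such unit vector $z$ satisfies
$$
\int_0^\tau\|Kz\|^2dt\le\frac{4\gamma^2}{(1-q)^2}.
$$
Now $\frac d{dt}Y^{-1}z=-Y^{-1}BKz$, and $\int_0^\tau\|B\|^2=\theta+\theta'\le1$. It follows that $\|Y(\tau)^{-1}z-z\|\le2\gamma/(1-q)^2$. Multiplying by $Y(\tau)$ gives
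$$
\|z-Y(\tau)z\|\le\frac{4\gamma}{(1-q)^2}.\tag{17}
$$

*That state must be removed in the remaining time.* Start from $y(0)=z$. The formation is reached and $f\perp\mathbf 1$, so $z^\top y(T)=0$. Hence
$$
z^\top Y(\tau)z=-\int_\tau^Tz^\top Bu\,dt\le\sqrt{h^\top W(\tau,T)h}\,\sqrt c=q.
$$
Together with (17), this gives $(1-q)^3\le4\gamma$. Therefore
$$
c=2q^2\ge2-4(1-q)\ge2-4(4\gamma)^{1/3}\ge2-7\gamma^{1/3}.\qquad∎
$$

**Corollary 1.** Let $N$ be even.

1. If $\mathcal G$ is a path, a ring, or a Cartesian product of paths and rings, and its longest factor has $D\ge3$ nodes, then
$$
2-7(4\pi/D)^{1/3}\le\rho(\mathcal G)\le2.
$$
2. If $\mathcal G$ is connected and vertex-transitive, then
$$
2-7(2\lambda_2)^{1/6}\le\rho(\mathcal G)\le2.
$$

**Proof.** 1) Some factor has even order, so $\mathcal G$ has a perfect matching. Let $F$ consist of the single vector $f_i=\sqrt{2/N}\cos(2\pi k_i/D)$, where $k_i$ is the coordinate of node $i$ in the longest factor. At most two neighbors of $i$ have a different value of $f$. Each differs by at most $\sqrt{2/N}\,2\pi/D$, so $\gamma\le4\pi/D$.

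2) A connected vertex-transitive graph of even order has a perfect matching [16, Section 3.5]. Let $F$ be an orthonormal basis of the $\lambda_2$-eigenspace. The projector onto this space commutes with all automorphisms, so $\sum_f\sum_ja_{ij}(f_i-f_j)^2$ does not depend on $i$. Its sum over $i$ is $2|F|\lambda_2$. Hence $\gamma^2=2\lambda_2$. ∎

A longer sensing range does not remove the factor two. If each agent on an even ring senses all agents within $R$ hops, the same cosine gives $\gamma\le4\pi R^{3/2}/N$. Thus $\rho\to2$ whenever $R=o(N^{2/3})$.

### 4.2 Constant common gains

The constant-gain law of [1] has the form
$$
u=-(\mathcal L\otimes I_n)\,[k_p(p-p^d)+k_vv]\tag{18}
$$
with scalars $k_p,k_v$. It cannot reach the formation exactly in finite time, so only a contraction of the error is required below.

**Proposition 1.** Let $0<\delta<1$. Suppose that (18) satisfies $\|\Pi y(T)\|\le\delta\|\Pi y(0)\|$ and $J_u\le cJ^*$ for all initial states. Then
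$$
c\ge\frac{(1-\delta)^2}{4}\,\frac{\lambda_N}{\lambda_2}.
$$

**Proof.** In one spatial coordinate, let $Y_\lambda(t)$ be the $2\times2$ transition matrix, in the variables $y$, of a mode with eigenvalue $\lambda$. Liouville's formula gives $\det Y_\lambda(t)=e^{-\lambda k_vt}$. At $t=T\lambda_2/\lambda_N$,
$$
\det Y_{\lambda_N}(t)=\det Y_{\lambda_2}(T)\le\delta^2.
$$
Thus $Y_{\lambda_N}(t)$ has a singular value at most $\delta$, and $\|Y_{\lambda_N}(t)-I\|\ge1-\delta$. On the other hand, $\|g\|^2\le4/T$ and (2) give $\|Y_{\lambda_N}(t)-I\|^2\le4ct/T$. ∎

## 5. Example

Consider a ring with an even number of agents. Its eigenratio is $\lambda_N/\lambda_2=\sin^{-2}(\pi/N)$. Let $N=100$. By Proposition 1, any law (18) that reduces $\|\Pi y\|$ tenfold by time $T$ from every initial state spends more than $200J^*$ from some initial state.

For the law of Theorem 1, pair adjacent agents and take $\theta=1/2$. The trace and determinant in Section 2.4 show that $x=\tau/T$ solves $(x^2-x+1)^2=3/4$. Hence
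$$
\tau=\frac T2\Big(1-\sqrt{2\sqrt3-3}\Big)\approx0.159\,T.
$$
The pairs spend about the first $16\%$ of the horizon clearing one relative coordinate. They then use that coordinate to imitate the centralized input. The ratio can be brought arbitrarily close to $2$ for every even $N$, and Corollary 1 shows that no smaller constant works for all such rings.

With the values $T=3$ and $\beta=0.2$ used in [1], condition (15) shows that a common budget of $0.25\Delta^2$ is necessary and one of $29.4\Delta^2$ is sufficient, on a ring of any size.

## 6. Conclusions

For double integrators under memoryless linear neighbor feedback with unrestricted time-varying edge gains, the network changes the worst-case control energy of meeting a deadline by a bounded factor only. The infimal factor is below $3.02$ on all connected undirected graphs. It is at most $2$ on graphs with a perfect matching, and it tends to $2$ on long paths, rings and grids of even order. Individual control-energy budgets are characterized within a factor $30$.

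The constructed laws need the graph at design time, a common clock and exact measurements, and their gains can be very large. They establish what is achievable in this class, and no robustness to noise is claimed. The supremum of $\rho(\mathcal G)$ over all graphs lies between $2$ and $3.02$. Its exact value remains open, as does the sharp ratio when resistance is included in the cost.

## References

[1] C. Jia, F. Chen, L. Xiang, W. Lan, and G. Feng, "When distributed formation control is feasible under hard constraints on energy and time?" arXiv:2006.12696, 2020.

[2] Y. Cao and W. Ren, "Optimal linear-consensus algorithms: An LQR perspective," *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, vol. 40, no. 3, 2010.

[3] J. Thunberg and X. Hu, "Optimal output consensus for linear systems: A topology free approach," *Automatica*, vol. 68, 2016.

[4] F. Chen and J. Chen, "Minimum-energy distributed consensus control of multiagent systems: A network approximation approach," *IEEE Transactions on Automatic Control*, vol. 65, no. 3, 2020.

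[5] H. Zhang and X. Hu, "Consensus control for linear systems with optimal energy cost," *Automatica*, vol. 93, 2018.

[6] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, no. 9, 2012.

[7] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[8] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Transactions on Automatic Control*, vol. 19, no. 2, 1974.

[9] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, "Controllability under decentralized information structure," *IEEE Transactions on Automatic Control*, vol. 23, no. 2, 1978.

[10] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Transactions on Automatic Control*, vol. 26, no. 5, 1981.

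[11] D. E. Miller and E. J. Davison, "Near optimal LQR control in the decentralized setting," in *Proceedings of the IEEE Conference on Decision and Control*, 2011.

[12] Z. Costello and M. Egerstedt, "From global linear computations to local interaction rules," arXiv:1311.5959, 2013.

[13] X. Chen, M.-A. Belabbas, and T. Başar, "Controllability of formations over time-varying graphs," arXiv:1412.6925, 2014.

[14] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Transactions on Automatic Control*, vol. 55, no. 9, 2010.

[15] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[16] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.
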